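# The Exact Cost of Two-Party Private Regression Without Cryptography

Claude

*Autonomous unpublished manuscript*

Two agencies hold different parts of the same $n$ records. They want the regression coefficients of the combined file, and everything they send must be differentially private. With public key cryptography the added mean squared error can be $o(1/n)$. We determine what it is without cryptography. For records in a fixed finite set, fixed privacy budgets, and any smooth statistic, the local minimax error among all interactive protocols is $(\kappa+o(1))/n$ near any positive distribution of records. The constant $\kappa$ solves a variational problem for a single record. It is approached by randomizing the records separately and exchanging noisy totals. For the inner product of two sign vectors, the optimal worst-case mean squared error is asymptotic to $n/\{\cosh^2(\varepsilon_1/2)\cosh^2(\varepsilon_2/2)-1\}$, where only the order was known. We also show that any fixed improvement on $\kappa$ under computational privacy implies nonuniform, infinitely-often key agreement. For that result the security parameter tends to infinity while $n$ and the number of rounds are held fixed.

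*Key words:* Asymptotic efficiency; differential privacy; key agreement; randomized response; vertically partitioned data.

## 1. Introduction

Statistical agencies often hold different attributes of the same people and are barred from pooling them. Hall, Fienberg, and Nardi (2011) showed how such parties can use homomorphic encryption to obtain the regression coefficients of the combined file. The computation is heavy, and their article closes by considering a cheaper route, in which each party sanitizes its own data under differential privacy (Dwork et al. 2006). They expected this to obstruct the merger unless the data are partitioned horizontally. They also noted that no theory of accurate inference was available for it.

Here we give such a theory for two parties. We allow any number of messages, each of which may depend on the sender's whole file. The error that privacy adds to a regression coefficient is then typically of order $n^{-1/2}$, the same as the sampling error. Rates of convergence therefore cannot tell an agency how much encryption buys. The answer lies in the constant.

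Earlier work has determined orders of magnitude. McGregor et al. (2010) showed that a two-party private inner product must have error of order $\sqrt n$, up to a logarithm. Haitner et al. (2022) removed the logarithm, and proved that computational privacy with error below a small multiple of $\sqrt n$ implies key agreement. Chakraborty, Auddy, and Cai (2025) found minimax rates for a correlation between attributes held by two servers. Auddy, Cai, and Chakraborty (2026) study rates, and the effect of interaction, in vertically partitioned linear regression.

Exact optimality is known in two narrower settings. Kairouz, Oh, and Viswanath (2015) proved that randomized response (Warner 1965) is optimal when each party holds one bit. Steinberger (2024) developed an efficiency theory for sequentially interactive local privacy, where each message concerns one record. Neither setting lets a party combine many records in one message, and that freedom is the main difficulty here.

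We show that it is useful only for sending totals. For records in a fixed finite set, fixed budgets, and a smooth statistic, we identify the optimal constant and give a protocol that comes arbitrarily close to it (Theorems 1 and 2). We then show that improving on the constant requires key agreement (Theorem 3). This locates the threshold exactly and for every smooth statistic. Unlike the result of Haitner et al. (2022), however, it holds $n$ and the number of rounds fixed as the security parameter grows, and it yields only nonuniform, infinitely-often key agreement.

Several tools come from elsewhere. Conditioning on one party's earlier records and the other's later records is a device of interactive source coding and information complexity (Kaspi 1985; Braverman and Rao 2011). We apply it to a variance instead of an entropy. Biconvex envelopes are due to Aumann and Hart (1986), and Ma and Ishwar (2013) used them for interactive protocols. Supplementing noisy records by totals parallels the scheme of Han and Amari (1995) for compressed data. Theorem 3 adapts the forecasting argument of Haitner et al. (2018).

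In Section 2 we state the results. In Sections 3 and 4 we build the protocol, and in Section 5 we prove that no protocol does better. Section 6 evaluates the constant, Section 7 treats inference about a population, and Section 8 treats computational privacy.

## 2. Setting

A record is a pair $z=(u,v)$ in a set $\mathcal Z\subseteq\mathcal U\times\mathcal V$, where $\mathcal U$ and $\mathcal V$ are finite. Bounded fixed-point data are of this kind. Party 1 holds $U=(u_1,\dots,u_n)$ and Party 2 holds $V=(v_1,\dots,v_n)$. We write $D$ for the combined file and $P_D$ for its empirical distribution. Vertical partitioning has $\mathcal Z=\mathcal U\times\mathcal V$. Smaller sets describe overlapping attributes, or horizontal partitioning, where one half of each record is blank.

The target is $\theta(P_D)\in\mathbb R^d$, where $\theta$ is twice continuously differentiable on the positive distributions on $\mathcal Z$. Its influence function $\psi_P$ is defined by $E_P\psi_P=0$ and
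$$\theta(Q)=\theta(P)+E_Q\psi_P+O(|Q-P|^2).$$
For least squares with linearly independent covariates $x(z)$ and response $y(z)$,
$$\theta(P)=\beta=(E_Pxx^T)^{-1}E_Pxy,\qquad \psi_P=(E_Pxx^T)^{-1}x\,(y-x^T\beta).$$
Ridge coefficients, logistic coefficients, and $R^2$ are also covered whenever they are well defined.

In a *protocol* the parties exchange a finite number of randomized messages, which take values in standard Borel spaces. The estimate $T$ is a function of the transcript $\tau$. Fix budgets $\varepsilon_1,\varepsilon_2\in(0,\infty)$. We call the protocol *$\delta$-private* if
$$\Pr(\tau\in E\mid U,V)\le e^{\varepsilon_k}\Pr(\tau\in E\mid U',V')+\delta \tag{1}$$
for all events $E$ and all pairs of inputs in $\mathcal U^n\times\mathcal V^n$ that differ in one entry held by Party $k$. *Private* means $0$-private. Each party's coins can be simulated from its own input and $\tau$, so (1) protects each party from the other as well as from outsiders.

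We now define the constant. Let $\mathcal K_1$ be the set of nonnegative functions $f$ on $\mathcal U$ with average 1 and with $f(u)\le e^{\varepsilon_1}f(u')$ for all $u,u'$. Define $\mathcal K_2$ on $\mathcal V$ in the same way. For $s:\mathcal Z\to\mathbb R^d$ put
$$\Phi_{s,P}(f,g)=\min_{a,b}\sum_{z\in\mathcal Z}P(z)f(u)g(v)\,|s(z)-a(u)-b(v)|^2. \tag{2}$$
This is the weighted residual sum of squares from fitting main effects to $s$.

Let $W$ be the largest function on $\mathcal K_1\times\mathcal K_2$ that lies below $\Phi_{s,P}$ and is *biconvex*, that is, convex in each argument separately. With $\|\cdot\|$ the norm of $L^2(P)$, set
$$\rho_P(s)=W(1,1),\qquad \kappa(P)=\sup_s\big\{\rho_P(s)-\|s-\psi_P\|^2\big\}. \tag{3}$$

Comparing the weights in (2) shows that $\Phi$ is continuous where they are positive, and that
$$\Phi_{s,Q}\ge\min_z\{Q(z)/P(z)\}\,\Phi_{s,P}. \tag{4}$$
Hence $\rho_P(s)$ is continuous in $P$, and $\kappa$ is lower semicontinuous. We drop the subscript $P$ when it is clear.

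**Theorem 1.** *Let $\mathcal C$ be a compact set of positive distributions on $\mathcal Z$, and let $\gamma>0$. There are private protocols, with a number of rounds independent of $n$, such that*
$$\limsup_{n\to\infty}\ \max_{D:\,P_D\in\mathcal C}\big\{nE|T-\theta(P_D)|^2-\kappa(P_D)\big\}\le\gamma .$$

**Theorem 2.** *Let $P$ be positive on $\mathcal Z$. Let $\delta_n\to0$, $\eta_n\to0$, and $\sqrt n\,\eta_n\to\infty$. Every sequence of $\delta_n$-private protocols, with any numbers of rounds, satisfies*
$$\liminf_{n\to\infty}\ \max_{D:\,|P_D-P|\le\eta_n} nE|T-\theta(P_D)|^2\ \ge\ \kappa(P). \tag{5}$$
*This remains true if $T$ may also depend on the whole input of one party.*

Neither theorem assumes that the records are sampled. The expectations are over the parties' coins.

A *computationally private* protocol for $n$ records has a security parameter $\lambda$. Its messages and estimate are computed in time polynomial in $\lambda$. We require (1) only for events decided by circuits of polynomial size, with $\delta=o(1)$ as $\lambda\to\infty$ (cf. Mironov et al. 2009). Its mean squared error at a file means the limit superior as $\lambda\to\infty$.

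**Theorem 3.** *Suppose that for each $n$ there is a computationally private protocol whose number of rounds does not depend on $\lambda$, and that these protocols violate (5) for some $P$ and $\eta_n$ as in Theorem 2. Then there is a polynomial-size key agreement protocol that is correct, and secure against polynomial-size circuits, on an infinite set of security parameters.*

In the other direction, oblivious transfer lets the parties compute noisy cell counts securely (see, e.g., Beimel, Nissim, and Omri 2008). The mean squared error is then $O(n^{-2})$.

## 3. A Two-Party Protocol for a Single Record

### 3.1. Protocols as Martingales

Run a protocol on independent uniform inputs, and write $E_0$ for expectation in this experiment. Given the past, the law of each message depends only on the sender's input. The posterior density of the inputs after $t$ messages is therefore a product $F_t(U)G_t(V)$, in which each factor has average 1.

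The pair $(F_t,G_t)$ is a *bimartingale*: a martingale in which only one coordinate moves at each step. It starts at $(1,1)$. For fixed inputs, the law of the transcript has density $F(U)G(V)$ with respect to its law under $E_0$, where $F,G$ are the final values.

Conversely, every bimartingale of densities starting at $(1,1)$ comes from a protocol. When $F$ is to move, Party 1 draws its next value from the conditional law given the past, reweighted by $F_{t+1}(U)/F_t(U)$, and announces it. Party 2 does likewise for $G$.

For one record we write $f,g$ for $F,G$. Such a protocol is private exactly when $(f,g)\in\mathcal K_1\times\mathcal K_2$ almost surely. Call it *finite* if it has finitely many transcripts. Then
$$\rho(s)=\inf\{E_0\Phi_s(f,g):\ \text{finite private one-record protocols}\}. \tag{6}$$
To see this, take the same infimum over finite bimartingales with an arbitrary starting point in $\mathcal K_1\times\mathcal K_2$. The resulting function lies below $\Phi_s$. It is biconvex, because a step may be added at the start. By Jensen's inequality it dominates every biconvex function below $\Phi_s$.

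### 3.2. Unbiased Additive Estimates

Call a random variable *additive* if it has the form $a(u,\tau)+b(v,\tau)$. Each party can compute its own term, so the terms act as additive shares of an estimate.

**Lemma 1.** *Fix a positive $P$, and write $\psi=\psi_P$.*

*(a) If a finite private one-record protocol has an additive $\hat\psi$ with $E[\hat\psi\mid z]=\psi(z)$, then $E_P|\hat\psi-\psi|^2\ge\kappa(P)$.*

*(b) For each $\gamma>0$ there is a finite one-record protocol, private for some budgets $\varepsilon_k'<\varepsilon_k$, and a linear map $\varphi\mapsto\hat\varphi$ from functions on $\mathcal Z$ to additive variables, such that $E[\hat\varphi\mid z]=\varphi(z)$ for all $z\in\mathcal Z$ and $E_P|\hat\psi-\psi|^2\le\kappa(P)+\gamma$.*

*Proof.* For (a), every $s$ satisfies
$$\rho(s)\le E|s-\hat\psi|^2=\|s-\psi\|^2+E|\hat\psi-\psi|^2.$$

For (b), take any finite private protocol and let $z\sim P$. Let $\Pi$ be the orthogonal projection onto the additive variables, and put $Js=E[\Pi s\mid z]$. Both maps act coordinatewise on vectors. The operator $J$ on $L^2(P)$ is self-adjoint, and
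$$\langle s,Js\rangle=E|\Pi s|^2=\|s\|^2-E_0\Phi_s(f,g). \tag{7}$$
If $J$ is invertible, then $\hat\varphi=\Pi J^{-1}\varphi$ is unbiased, and
$$E|\hat\psi-\psi|^2=\langle\psi,J^{-1}\psi\rangle-\|\psi\|^2=\sup_s\{2\langle\psi,s\rangle-\langle s,Js\rangle\}-\|\psi\|^2. \tag{8}$$

An invertible operator $J_0$ arises when Party 1 applies randomized response to $u$. Its transition matrix is invertible, so every $\varphi$ has an unbiased estimate $b(v,\tau)$. Hence $\Pi s=0$ forces $\langle s,\varphi\rangle=0$ for all $\varphi$. In particular, $\kappa$ is finite.

The operators $J$ form a bounded convex set, since a public coin may choose among protocols. The expression in braces in (8) is linear in $J$ and concave in $s$. By the minimax theorem (Sion 1958), together with (6) and (7), some $J_*$ in the closure of this set makes the right side of (8) equal to $\kappa$.

For $0<\alpha<1$, the operator $(1-\alpha)J_*+\alpha J_0$ is invertible. It makes (8) at most $(\kappa+\|\psi\|^2)/(1-\alpha)-\|\psi\|^2$. Since (8) is continuous on invertible operators, some actual protocol with invertible $J$ achieves $\kappa+\gamma/2$.

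Finally, shrink the bimartingale of this protocol slightly toward $(1,1)$. It then lies in the interior of $\mathcal K_1\times\mathcal K_2$, so both budgets decrease strictly. By (7), the change in $J$ is as small as we please. ∎

We call a protocol together with such a linear map a *scheme*.

## 4. A Two-Party Protocol for Regression

The best scheme depends on $P_D$, which the parties do not know, so they choose it from a pilot sample. For a scheme $\pi$ put
$$\sigma_\pi^2(Q)=E_Q|\hat\psi_Q-\psi_Q|^2 .$$
This is continuous in $Q$, and $\kappa$ is lower semicontinuous. By Lemma 1 and compactness, there are schemes $\pi_1,\dots,\pi_L$ and open sets $O_1,\dots,O_L$ covering $\mathcal C$ such that $\sigma^2_{\pi_j}\le\kappa+\gamma$ on $O_j$. Choose $r_0>0$ so that every ball of radius $r_0$ centered in $\mathcal C$ lies in some $O_j$.

We extend $\theta$ from a neighborhood of $\mathcal C$ to all of $\mathbb R^{\mathcal Z}$ by multiplying $\theta(Q/\sum_zQ(z))$ by a smooth cutoff. The extension is bounded, has bounded second derivatives, and has gradient $\psi_P$ at each $P\in\mathcal C$.

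> **Input** Party 1 has $U$ and Party 2 has $V$.
>
> **Step 1** Party 1 announces a uniformly random set of $\lceil\sqrt n\rceil$ indices. The parties run $\pi_1$ independently on each of these records.
>
> **Step 2** For each cell of $\mathcal Z$, each party totals its shares of the estimated cell indicator over these records, and announces the total with Laplace noise. Party $k$ uses noise of scale $C/(\varepsilon_k-\varepsilon_k')$, where $C$ bounds the $\ell_1$ effect of one record on its totals. The sum of the two announcements estimates the cell counts.
>
> **Step 3** The parties take a point of $\mathcal C$ nearest to the estimated cell proportions, and choose $j$ so that $O_j$ contains the ball of radius $r_0$ about it. They run $\pi_j$ independently on each remaining record, and repeat Step 2 for those records.
>
> **Output** Add the two estimates of the counts and divide by $n$ to obtain $\tilde P$. Output $T=\theta(\tilde P)$.

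*Fig. 1. A private protocol for a smooth statistic of the combined file*

*Proof of Theorem 1.* We first check accuracy. Each estimate of the counts is unbiased given the past. Its error is a sum of conditionally independent bounded terms, plus noise of fixed scale. Thus $E|\tilde P-P_D|^4=O(n^{-2})$, and the pilot counts have error $O(n^{1/4})$ in $L^2$. With $\psi=\psi_{P_D}$, Taylor expansion gives
$$T-\theta(P_D)=\frac1n\sum_{i\notin\text{pilot}}\{\hat\psi_i-\psi(z_i)\}+O_{L^2}(n^{-3/4}), \tag{9}$$
uniformly over $P_D\in\mathcal C$.

Given the pilot stage, the first term has mean zero and mean square at most $\sigma^2_{\pi_j}(P_D)/n$. The pilot proportions converge in probability to $P_D$, uniformly in $D$. So $P_D\in O_j$ with probability $1-o(1)$. The functions $\sigma^2_{\pi_j}$ are bounded on $\mathcal C$, and the stated bound follows.

We now check privacy. Each record enters one stage only. Changing Party $k$'s part of it changes the likelihood of its own run by a factor of at most $e^{\varepsilon_k'}$. Given the earlier messages, it changes the density of the totals by a factor of at most $e^{\varepsilon_k-\varepsilon_k'}$. No other factor changes. The runs within a stage are parallel, so the number of rounds is bounded. ∎

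## 5. Optimality Among All Protocols

### 5.1. Reduction to One Record

The following inequality is the main step. It holds for every $n$, with no loss in the constant.

**Lemma 2.** *Let the records be independent with law $Q$, and run a $\delta$-private protocol. There are $\delta$-private one-record protocols, with final states $(f_i,g_i)$, such that for every $s$ and every function $T$ of $(\tau,V)$,*
$$E\Big|T-\sum_{i=1}^ns(z_i)\Big|^2\ \ge\ \sum_{i=1}^nE_0\Phi_{s,Q}(f_i,g_i).$$

*Proof.* For $0\le i\le n$ define
$$\mathcal G_i=\sigma(\tau,U_{\le i},V_{>i}),\qquad A_i=\sum_{j>i}s(z_j),\qquad R_i=A_i-E[A_i\mid\mathcal G_i].$$
Then $R_n=0$. Since $T$ is $\mathcal G_0$-measurable, $E|T-A_0|^2\ge E|R_0|^2$. Also $R_{i-1}=R_i+\xi_i$, where
$$\xi_i=s(z_i)+E[A_i\mid\mathcal G_i]-E[A_{i-1}\mid\mathcal G_{i-1}]. \tag{10}$$

Given $(U_{\le i},V_{>i})$, the remaining data $U_{>i}$ and $V_{\le i}$ are independent, because they belong to different records. The likelihood of $\tau$ is $F(U)G(V)$, so they are still independent given $\mathcal G_i$.

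Given $\mathcal G_i$, the variable $R_i$ has mean zero and is a function of $U_{>i}$, while $\xi_i$ is a function of $v_i$. Hence $R_i$ and $\xi_i$ are orthogonal, and
$$E|R_0|^2=\sum_{i=1}^n E|\xi_i|^2 .$$

Put $\tau_i=(\tau,U_{<i},V_{>i})$. Then $\mathcal G_i=\sigma(u_i,\tau_i)$ and $\mathcal G_{i-1}=\sigma(v_i,\tau_i)$. By (10),
$$\xi_i=s(z_i)-a(u_i,\tau_i)-b(v_i,\tau_i)$$
for some functions $a,b$. It remains to show that $\tau_i$ is the transcript of a $\delta$-private protocol for the single record $z_i$.

The parties draw $U_{<i}$ and $V_{>i}$ in public from the marginals of $Q$. Party 1 privately draws $U_{>i}$ given $V_{>i}$, and Party 2 privately draws $V_{<i}$ given $U_{<i}$. They insert their record at position $i$ and run the original protocol.

When $z_i\sim Q$, this reproduces the joint law of $(z_i,\tau_i)$. The law of the added records does not depend on $z_i$, so averaging (1) over them proves $\delta$-privacy. By (2), $E|\xi_i|^2\ge E_0\Phi_{s,Q}(f_i,g_i)$. ∎

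The next lemma, proved in Appendix A, removes the effect of $\delta$.

**Lemma 3.** *Fix a positive $P$ and a function $s$. As $\delta\to0$, we have $E_0\Phi_{s,P}(f,g)\ge\rho_P(s)-o(1)$, uniformly over all $\delta$-private one-record protocols.*

### 5.2. The Lower Bound

*Proof of Theorem 2.* By symmetry, let $T$ be a function of $(\tau,V)$. We may shrink $\eta_n$ so that $\eta_n\le n^{-1/3}$. Suppose that the left side of (5) is $r<\infty$, and pass to a subsequence that attains it. Let $\mathcal N$ be the set of files in (5), and put $\Psi=\sum_i\psi_P(z_i)$.

On $\mathcal N$ we have $n\{\theta(P_D)-\theta(P)\}=\Psi+o(\sqrt n)$ and $|\Psi|\le Cn\eta_n$. Let $T'$ be the projection of $n\{T-\theta(P)\}$ onto the ball of radius $Cn\eta_n$. Then $E|T'-\Psi|^2\le n(r+o(1))$ on $\mathcal N$.

Fix $h:\mathcal Z\to\mathbb R^d$ with $E_Ph=0$. For $t\in[0,c\eta_n]^d$ let $Q_t=(1+t^Th)P$, with $c>0$ so small that $|Q_t-P|\le\eta_n/2$. Draw the records independently from $Q_t$, and write $E_{Q_t}$ for the expectation.

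Off $\mathcal N$ we have $|P_D-Q_t|\ge\eta_n/2$ and $|T'-\Psi|=O(n|P_D-Q_t|)$. Since $E_{Q_t}|P_D-Q_t|^4=O(n^{-2})$, these files contribute $O(\eta_n^{-2})=o(n)$ to the mean square. So, uniformly in $t$,
$$E_{Q_t}|T'-\Psi|^2\le n(r+o(1)). \tag{11}$$

The bias $B(t)=E_{Q_t}(T'-\Psi)$ is a polynomial in $t$, and is $O(\sqrt n)$ by (11). Integrating each partial derivative along its own coordinate shows that $\sum_j\partial_jB_j$ has average $O(\sqrt n/\eta_n)=o(n)$ over the cube. Choose $t$ where it equals this average. At that point
$$E_{Q_t}\Big[(T'-\Psi)^T\sum_i\frac{h(z_i)}{1+t^Th(z_i)}\Big]=\sum_j\partial_jB_j(t)=o(n).$$

Put $H=\sum_i\{h(z_i)-E_{Q_t}h\}$. It differs from the sum in this display by $n$ independent centered terms of size $O(\eta_n)$. By (11) and the Cauchy–Schwarz inequality, $E_{Q_t}[(T'-\Psi)^TH]=o(n)$. Therefore
$$E_{Q_t}|T'-\Psi-H|^2\le n\big(r+\|h\|^2+o(1)\big).$$

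Now $\Psi+H$ differs by a constant from $\sum_is(z_i)$, where $s=\psi_P+h$. Lemma 2, inequality (4), and Lemma 3 bound the left side below by $n(\rho_P(s)-o(1))$. Hence $r\ge\rho_P(s)-\|s-\psi_P\|^2$ for every centered $s$.

Centering a general $s$ leaves $\rho_P(s)$ unchanged and does not increase $\|s-\psi_P\|$. Thus $r\ge\kappa(P)$. ∎

## 6. Evaluating the Constant

### 6.1. When Privacy Is Free

Let $\psi_\perp$ be the residual of $\psi$ after fitting $a(u)+b(v)$ in $L^2(P)$. On $\mathcal K_1\times\mathcal K_2$ we have $fg\ge e^{-\varepsilon_1-\varepsilon_2}$. Taking $s=\psi+c\psi_\perp$ in (3) and optimizing over $c$ gives
$$\kappa(P)\ge\frac{\|\psi_\perp\|^2}{e^{\varepsilon_1+\varepsilon_2}-1}.$$
If $\psi_\perp=0$, then Lemma 1(a) gives $\kappa=0$. So privacy without cryptography is free to first order exactly when the influence function is additive on $\mathcal Z$. Under horizontal partitioning every function is additive. This makes precise the distinction drawn by Hall, Fienberg, and Nardi (2011).

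### 6.2. One Binary Attribute at Each Party

Let $\mathcal Z=\{\pm1\}^2$. For a positive table $\mu$ put $H(\mu)=(\sum_z1/\mu(z))^{-1}$. Let $q_k(u'\mid u)$ be binary randomized response with budget $\varepsilon_k$, and define
$$H_0=H(P),\qquad H_\varepsilon=\sum_{u',v'}H\big(P\,q_1(u'\mid\cdot)\,q_2(v'\mid\cdot)\big),\qquad \Delta s=\sum_{u,v}uv\,s(u,v).$$

**Theorem 4.** *For scalar $\theta$ and positive $P$ on $\{\pm1\}^2$,*
$$\kappa(P)=(\Delta\psi)^2\,\frac{H_0H_\varepsilon}{H_0-H_\varepsilon}. \tag{12}$$
*For any $\delta_n\to0$, the least worst-case mean squared error of a $\delta_n$-private protocol for $\sum_iu_iv_i$ is*
$$\frac{(1+o(1))\,n}{\cosh^2(\varepsilon_1/2)\cosh^2(\varepsilon_2/2)-1}. \tag{13}$$

*Proof.* The sets $\mathcal K_k$ are segments. The function $\Phi_s$ is concave in each argument, being a minimum of linear functions. It therefore lies above the bilinear function that agrees with it at the four corners. Independent randomized responses end at those corners, so they attain $\rho(s)$. This is the one-bit case of Kairouz, Oh, and Viswanath (2015).

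In $L^2(\mu)$, the orthogonal complement of the main effects is spanned by $uv/\mu(u,v)$. The residual sum of squares is thus $(\Delta s)^2H(\mu)$, and $\rho(s)=(\Delta s)^2H_\varepsilon$. Given $\Delta s=c$, the least value of $\|s-\psi\|^2$ is $(c-\Delta\psi)^2H_0$. Since $\kappa$ is finite for every $\psi$, we have $H_\varepsilon<H_0$. Maximizing over $c$ gives (12).

For $\theta(P)=E_Puv$ and uniform $P$ we have $\Delta\psi=4$, $H_0=1/16$, and $H_0/H_\varepsilon=\cosh^2(\varepsilon_1/2)\cosh^2(\varepsilon_2/2)$. Theorem 2 gives the lower bound in (13).

For the upper bound, let $\tilde u,\tilde v$ be the randomized responses, rescaled to be unbiased. Their variances are $1/w_1$ and $1/w_2$, where $w_k=\sinh^2(\varepsilon_k/2)$. For every record, the three additive variables
$$\tilde uv,\qquad u\tilde v,\qquad \tilde uv+u\tilde v-\tilde u\tilde v$$
are unbiased for $uv$ and uncorrelated. Their variances are $1/w_1$, $1/w_2$, and $1/(w_1w_2)$. Their precision-weighted mean has variance $1/\{(1+w_1)(1+w_2)-1\}$.

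The parties total their shares of this mean, reserving a budget of $n^{-1/4}$ each for Laplace noise. The noise adds $O(\sqrt n)$ to the variance, and (13) follows. ∎

At $\varepsilon_1=\varepsilon_2=1$, the constant in (13) is about 1.62. Randomized response by one party gives 3.68. Publishing both randomized files and using $\tilde u\tilde v$ gives 20.9.

### 6.3. Multiple Regression

Let Party 1 hold a response $y\in\{\pm1\}$, and let Party 2 hold covariates $x\in\{\pm1\}^p$. Let $\theta$ be the vector of least squares coefficients and let $P$ be uniform, so that $\psi=xy$. Put $m=\max_{g\in\mathcal K_2}|E_gx|^2$, where $E_g$ uses density $g$ relative to the uniform law. Then
$$\kappa(P)=\frac{p\,\omega}{1-\omega},\qquad \omega=\frac{1-m/p}{\cosh^2(\varepsilon_1/2)}. \tag{14}$$

Indeed, $\Phi_\psi(f,g)=\operatorname{Var}_f(y)\,(p-|E_gx|^2)\ge p\omega$. Taking $s=c\psi$ in (3) gives the lower bound.

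For the upper bound, Party 1 uses randomized response. Party 2 uses the one-step martingale that ends at a uniformly random image of a maximizing $g$ under sign changes and permutations of $x$. The operator $J$ commutes with these symmetries and with the sign change of $y$. Each $x_jy$ is therefore an eigenvector, with eigenvalue $1-\omega$ by (7). Lemma 1(a), applied to $\Pi\psi/(1-\omega)$, proves (14).

Since $x$ is sub-Gaussian, $|E_gx|^2\le2E_g\log g\le2\varepsilon_2$. Hence $\kappa/p\to1/\sinh^2(\varepsilon_1/2)$ as $p\to\infty$. In this limit the cost per coefficient depends only on the budget of the party that holds the response.

### 6.4. Small Budgets

Return to general $\mathcal Z$, $P$, and $\theta$. Let $\varepsilon_k=c_k\varepsilon$, with $c_k>0$ fixed and $\varepsilon\to0$. Let $\Pi_0$ project onto the main effects in $L^2(P)$. For $r$ with $\Pi_0r=0$, put
$$N(r)^2=\frac{\varepsilon_1^2}{4}\max_{\sigma:\,\mathcal U\to\{\pm1\}}\|\Pi_0(\sigma r)\|^2+\frac{\varepsilon_2^2}{4}\max_{\sigma:\,\mathcal V\to\{\pm1\}}\|\Pi_0(\sigma r)\|^2 .$$
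This defines a norm, because the products $\sigma(u)b(v)$ span all functions on $\mathcal Z$. If $\psi_\perp\ne0$, then
$$\kappa(P)=(1+O(\varepsilon))\max_{r\ne0}\frac{\langle\psi,r\rangle^2}{N(r)^2}. \tag{15}$$

To prove this, write $f=1+\phi$ and $g=1+\chi$, where $\phi,\chi=O(\varepsilon)$. Completing the square in (2) gives
$$\Phi_r(f,g)=E_P[fg|r|^2]-\|\Pi_0(\phi r)+\Pi_0(\chi r)\|^2+O(\varepsilon^3\|r\|^2).$$
For any protocol, $E_0[f(u)g(v)]=1$ and $E_0[\phi(u)\chi(v)]=0$. So the first term has mean $\|r\|^2$, and the cross term has mean zero.

The quantity $\|\Pi_0(\phi r)\|^2$ is convex in $\phi$ and unchanged when a constant is added to $\phi$. The range of $\phi$ has length at most $e^{\varepsilon_1}-1$. The same statements hold for $\chi$ with $\varepsilon_2$. Hence $\|r\|^2-\rho(r)\le(1+O(\varepsilon))N(r)^2$. Randomized response on the maximizing signs attains this bound, up to a factor $1+O(\varepsilon)$.

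Finally, $\rho$ is unchanged by adding main effects, so (3) becomes
$$\kappa=\sup_r\{2\langle\psi,r\rangle-\|r\|^2+\rho(r)\}-\|\psi_\perp\|^2,$$
and (15) follows.

## 7. Inference About a Population

Suppose now that the records are independent draws from $Q$, and that the target is $\theta(Q)$. Take $P$, $\delta_n$, and $\eta_n$ as in Theorem 2. The minimax mean squared error over $|Q-P|\le\eta_n$ is then
$$\big\{\|\psi_P\|^2+\kappa(P)+o(1)\big\}/n. \tag{16}$$

The upper bound follows from (9), since $\gamma$ is arbitrary. The leading term there has mean zero given $D$, so it is uncorrelated with the sampling error.

For the lower bound, repeat Section 5.2 with $T'=n\{T-\theta(P)\}$ and with $m(t)=nE_{Q_t}\psi$ in place of $\Psi$. The divergence of the bias gains the term $-n\langle\psi,h\rangle$. So at some $t$,
$$E_{Q_t}[(T'-m(t))^TH]=n\langle\psi,h\rangle+o(n).$$
Lemmas 2 and 3, applied with $s=h$, give $r-2\langle\psi,h\rangle+\|h\|^2\ge\rho(h)$. Taking the supremum over centered $h$ gives $r\ge\|\psi\|^2+\kappa$.

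For example, consider the logistic regression of a binary outcome at one agency on a binary exposure at the other. The slope is the log odds ratio, for which $\psi=uv/P(u,v)$ and $\Delta\psi=\|\psi\|^2=1/H_0$. With pooled data its asymptotic variance is $1/(nH_0)$ (Woolf 1955). By (12) and (16), the optimal private variance is
$$\frac{1}{n(H_0-H_\varepsilon)}.$$

The protocol also supplies standard errors. Given the pilot stage, the leading term of (9) is a sum of independent bounded variables. Its covariance is, to first order, a known continuous function of $P_D$, which we estimate by substituting $\tilde P$. By the Lindeberg theorem, Wald intervals for a coordinate of $\theta(P_D)$ are asymptotically valid whenever $n$ times its variance stays away from zero. For $\theta(Q)$, one adds the usual estimate of the sampling variance.

## 8. The Need for Public Key Cryptography

We use the following theorem of Holenstein (2005), in its nonuniform form. Suppose that two parties obtain unbiased bits that agree with probability at least $(1+\alpha)/2$. Suppose also that, given agreement, no polynomial-size eavesdropper guesses the bit with probability above $1/2+\beta$. If $\alpha>0$ and $\beta<\alpha/(1+\alpha)$ are constants, then the protocol can be amplified to key agreement. The reduction is black-box at each value of the security parameter, so it applies on any infinite set of values.

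*Proof of Theorem 3.* Assume that key agreement of the stated kind does not exist. Fix $n$ and a computationally private protocol with $R$ rounds. We may clip $T$ to a box that contains the finitely many targets in (5). We construct a private protocol whose error at each of those files is no larger. Theorem 2 then gives (5).

*A limiting experiment.* Run the protocol on independent uniform inputs, and fix a nonprincipal ultrafilter on the values of $\lambda$. The construction of Loeb (1975) gives a probability space in which every sequence of events $(E_\lambda)$ defines an event. Its probability is the limit of $\Pr(E_\lambda)$ along the ultrafilter, and finite Boolean operations are preserved.

Let $\mathcal T_t$ be generated by the sequences of events that polynomial-size circuits decide from the first $t$ messages. Define $\mathcal A_t$ in the same way, but let the circuits also read Party 1's input and all its coins. Define $\mathcal B_t$ likewise for Party 2. In each case the generating events form an algebra, so they approximate every event in the $\sigma$-field.

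*Conditional independence.* We claim that $\mathcal A_t$ and $\mathcal B_t$ are independent given $\mathcal T_t$. If not, the parties can compute bits $a$ and $b$ whose conditional law $q$ given $\mathcal T_t$ is not a product, with positive probability. Choose a non-product law $q^*$ in the support of $q$. After flipping $b$ if necessary, $q^*_{00}q^*_{11}>q^*_{01}q^*_{10}$.

Given $\eta>0$, approximate $\{|q-q^*|<\eta\}$ by a generating event $\mathcal E$ of $\mathcal T_t$. We may take $\mathcal E$ to have positive probability, with $|q-q^*|$ having conditional mean below $2\eta$ on it. Given $\mathcal E$, no polynomial-size circuit that sees the messages can then distinguish $(a,b)$ from an independent draw from $q^*$ with limiting advantage above $O(\eta)$. A hybrid argument gives the same conclusion for two independent runs.

Now use advantage distillation (Maurer 1993). The parties run the first $t$ rounds twice. They accept if $\mathcal E$ occurs in both runs and each party announces that its own two bits differ. They try up to $\lambda$ times, and output their first bits from the first accepted trial. If none is accepted, they output independent fair bits. Rejected trials can be simulated by the eavesdropper, and the outputs are unbiased by symmetry.

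With independent draws from $q^*$, the accepted outputs would agree with probability
$$\frac{q^*_{00}q^*_{11}}{q^*_{00}q^*_{11}+q^*_{01}q^*_{10}}>\frac12.$$
Given agreement, the common bit would be uniform and independent of the messages. The actual limiting probabilities of agreement and of guessing differ from these by $O(\eta)$, with a constant depending only on $q^*$. For small $\eta$, Holenstein's conditions therefore hold in the limit, with room to spare.

For each integer $c$, apply this to the best circuit of size $\lambda^c$ at each $\lambda$. The set of $\lambda$ at which the conditions hold against that size belongs to the ultrafilter, and so is infinite. Choose $\lambda_1<\lambda_2<\cdots$ with $\lambda_c$ in the $c$th set. Along this sequence the conditions hold against every polynomial size. Holenstein's theorem gives key agreement, contrary to assumption. This proves the claim.

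*A private protocol.* By the claim, the posterior density of $(U,V)$ given $\mathcal T_t$ is a product $F_tG_t$. If Party 1 sends message $t+1$, then $\mathcal T_{t+1}\subseteq\mathcal A_t$, and the claim gives $G_{t+1}=G_t$. The corresponding statement holds for Party 2. So $(F_t,G_t)$ is a bimartingale.

The limit of $T$ is $\mathcal T_R$-measurable, since polynomial-size circuits compute its roundings. Apply the construction of Section 3.1, with $T$ attached to the last message. This gives a protocol that reproduces the limiting law of $T$ at every input.

Inequality (1) holds with $\delta=0$ for the generating events of $\mathcal T_R$, and hence for all of $\mathcal T_R$. The new protocol is therefore private. Its mean squared error at each file is a limit along the ultrafilter, which is at most the limit superior. ∎

## 9. Discussion

Hall, Fienberg, and Nardi (2011) left open how well sanitization can replace encryption. For two parties, finite record spaces, and large files, the loss is now known exactly. Without cryptography, a scalar parameter with $\psi\ne0$ requires $1+\kappa/\|\psi\|^2$ times as many records for the same accuracy. Under the conditions of Theorem 3, any fixed reduction of the added error implies key agreement.

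The results are asymptotic in $n$. The remainder in Theorem 1 depends on the number of possible records, which is large for finely recorded data. We have not bounded the number of rounds that a nearly optimal one-record protocol needs in general. A gap also remains between key agreement, which is necessary in the sense of Theorem 3, and oblivious transfer, which is sufficient.

With three or more parties, splitting them into two groups gives lower bounds for protocols whose whole transcript is private. The exact constant is open, because the conditioning in Lemma 2 uses the fact that each record has just two holders.

## Appendix

### A. Approximate Privacy for One Record

*Proof of Lemma 3.* Let $M>0$ bound $\Phi_s$ over all pairs of densities with average 1. Define
$$\ell(f,g)=\sum_{u,u'}\{f(u)-e^{\varepsilon_1}f(u')\}_+ +\sum_{v,v'}\{g(v)-e^{\varepsilon_2}g(v')\}_+ .$$
This function is convex and continuous, and it vanishes exactly on $\mathcal K=\mathcal K_1\times\mathcal K_2$.

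Apply (1) to the event $\{f(u)>e^{\varepsilon_1}f(u')\}$ and average over $v$. This shows that each term of the first sum has mean at most $\delta$. The same holds for the second sum, so
$$E_0\ell(f,g)\le(|\mathcal U|^2+|\mathcal V|^2)\,\delta .$$

Fix $0<\gamma<1$. With $W$ the envelope of Section 2, put
$$W_\gamma(f,g)=W\big((1-\gamma)f+\gamma,\ (1-\gamma)g+\gamma\big).$$
The point $(1,1)$ is interior to $\mathcal K$. By compactness there is an $\eta>0$ such that, on $\{\ell<3\eta\}$, the argument of $W$ is interior to $\mathcal K$, and also $f\ge e^{-\varepsilon_1}/2$ and $g\ge e^{-\varepsilon_2}/2$.

On this set $W_\gamma$ is bounded and biconvex, hence continuous. Comparing weights in (2) gives $W_\gamma\le\Phi_s+C\gamma$ there, with $C$ independent of $\gamma$. Now define
$$\widetilde W=\begin{cases}\max\{W_\gamma,\ M(\ell-\eta)/\eta\},&\ell<3\eta,\\ M(\ell-\eta)/\eta,&\ell>2\eta.\end{cases}$$
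The two formulas agree where both apply, since $W_\gamma\le M$. Convexity is a local property, so $\widetilde W$ is continuous and biconvex on all pairs of densities. It satisfies $\widetilde W\le\Phi_s+C\gamma+M\ell/\eta$.

Jensen's inequality, applied once for each message, gives $E_0\widetilde W(f,g)\ge\widetilde W(1,1)=\rho(s)$. Therefore
$$E_0\Phi_s(f,g)\ge\rho(s)-C\gamma-M(|\mathcal U|^2+|\mathcal V|^2)\,\delta/\eta .$$
Let $\delta\to0$ and then $\gamma\to0$. ∎

## 10. References

Auddy, A., Cai, T.T., and Chakraborty, A. (2026). Interaction and Minimax Rates in Differentially Private Vertical Federated Linear Regression. arXiv:2612.06230.

Aumann, R.J. and Hart, S. (1986). Bi-Convexity and Bi-Martingales. Israel Journal of Mathematics, 54.

Beimel, A., Nissim, K., and Omri, E. (2008). Distributed Private Data Analysis: Simultaneously Solving How and What. CRYPTO.

Braverman, M. and Rao, A. (2011). Information Equals Amortized Communication. FOCS.

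Chakraborty, A., Auddy, A., and Cai, T.T. (2025). When Data Can't Meet: Estimating Correlation Across Privacy Barriers. NeurIPS.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating Noise to Sensitivity in Private Data Analysis. TCC.

Haitner, I., Mazor, N., Silbak, J., and Tsfadia, E. (2022). On the Complexity of Two-Party Differential Privacy. STOC.

Haitner, I., Nissim, K., Omri, E., Shaltiel, R., and Silbak, J. (2018). Computational Two-Party Correlation: A Dichotomy for Key-Agreement Protocols. FOCS.

Hall, R., Fienberg, S.E., and Nardi, Y. (2011). Secure Multiple Linear Regression Based on Homomorphic Encryption. Journal of Official Statistics, 27.

Han, T.S. and Amari, S. (1995). Parameter Estimation with Multiterminal Data Compression. IEEE Transactions on Information Theory, 41.

Holenstein, T. (2005). Key Agreement from Weak Bit Agreement. STOC.

Kairouz, P., Oh, S., and Viswanath, P. (2015). Secure Multi-Party Differential Privacy. NIPS.

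Kaspi, A.H. (1985). Two-Way Source Coding with a Fidelity Criterion. IEEE Transactions on Information Theory, 31.

Loeb, P.A. (1975). Conversion from Nonstandard to Standard Measure Spaces and Applications in Probability Theory. Transactions of the American Mathematical Society, 211.

Ma, N. and Ishwar, P. (2013). The Infinite-Message Limit of Two-Terminal Interactive Source Coding. IEEE Transactions on Information Theory, 59.

Maurer, U.M. (1993). Secret Key Agreement by Public Discussion from Common Information. IEEE Transactions on Information Theory, 39.

McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. (2010). The Limits of Two-Party Differential Privacy. FOCS.

Mironov, I., Pandey, O., Reingold, O., and Vadhan, S. (2009). Computational Differential Privacy. CRYPTO.

Sion, M. (1958). On General Minimax Theorems. Pacific Journal of Mathematics, 8.

Steinberger, L. (2024). Efficiency in Local Differential Privacy. Annals of Statistics, 52.

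Warner, S.L. (1965). Randomized Response: A Survey Technique for Eliminating Evasive Answer Bias. Journal of the American Statistical Association, 60.

Woolf, B. (1955). On Estimating the Relation Between Blood Group and Disease. Annals of Human Genetics, 19.
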